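# Commodities as Parallel Time: A Tight Conditional Trade-off for Multicommodity Flow with Commodity-Dependent Edge Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the parallel time needed to approximate maximum concurrent flow in a directed network depends on the number of commodities $k$. Suppose that every commodity has its own set of usable edges, a special case of commodity-dependent costs. We show that evaluating any Boolean circuit of size $S$ and depth $T$ reduces to approximating, within a factor $g$, an instance with $k=gT\log^{O(1)}(gS)$ commodities and $k^{O(\log S)}$ edges. Conversely, for polynomially bounded integer data, a factor $O(g)$ is achievable by a randomized algorithm with polynomial work and depth $\tilde O(k/g)$.

This determines the trade-off between accuracy and parallel time under a coarse complexity assumption. A polynomial-work algorithm with ratio $\tilde O(k^\alpha)$ and depth $\tilde O(k^\beta)$, where $\alpha+\beta<1$, would give every circuit of size $S$ an equivalent circuit of depth $2^{O((\log\log S)^2)}$. A uniform deterministic one would put EXP in quasi-polynomial space.

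For the ordinary problem, in which every commodity may use every edge, the same consequences follow when $3\alpha+4\beta<1$. We do not know whether that range is tight. Under a second assumption, on computations with logarithmic memory, the lower bounds also hold when the ratio and the depth contain factors subpolynomial in the input size.

## 1 Introduction

An instance of the *maximum concurrent flow* problem consists of a directed network $G=(V,E)$ with capacities $u(e)$, and $k$ commodities with sources $s_i$, sinks $t_i$ and demands $d(i)$. The optimum $\lambda^*$ is the largest multiple of the demands that can be routed at once.

The textbook formulation of multicommodity flow lets edge costs differ between commodities [2, Chapter 17], and so do the cost versions in [7] and [21, Section 5]. The simplest use of this freedom is to confine commodity $i$ to a set $E_i\subseteq E$. We call this the *restricted* problem, and we call the case $E_i=E$ the *ordinary* problem.

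Much work has gone into reducing the price of having many commodities. Radzik [30] and Garg and Könemann [12] obtain approximation schemes that visit the commodities in turn, making $\tilde O(k)$ single-commodity minimum cost flow computations for fixed accuracy. Using shortest paths instead, Fleischer [11] and Karakostas [21] remove the polynomial dependence on $k$ from the time needed to approximate the optimal value, for maximum and for concurrent flow respectively. Later improvements include [27] and [7]. The scheme of [21] still visits the sources one after another. The step that treats all commodities independently is its initial scaling, which estimates $\lambda^*$ only within a factor of $k$ or more.

It is natural to ask whether the commodities have to take turns. In several settings they do not. Explicit packing programs can be approximated in poly-logarithmic depth [25, 33], and flows on paths of at most $h$ edges in depth $\tilde O(h^{O(1)})$ [3, 16]. Haeupler, Jiang, Long, Saranurak and Wang [17] raise the question of depth sublinear in $k$. They achieve depth $m^{o(1)}$ in undirected networks with $m$ edges and costs common to all commodities.

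On the negative side, the classical hardness results concern exact or very accurate solutions [13, 19, 9]. The iteration lower bounds of [15, 23] concern particular Lagrangian methods. Neither kind limits a general parallel algorithm that is content with a crude estimate.

In this paper we show that, for the restricted problem, taking turns is essentially optimal. Call an algorithm an *$(\alpha,\beta)$-algorithm* if it has polynomial work and depth $\tilde O(k^\beta)$, and estimates $\lambda^*$ within a factor $\tilde O(k^\alpha)$. It need not output a flow, even implicitly. Known techniques give every pair with $\alpha+\beta=1$ for polynomially bounded data (Theorem 1). Our main construction is an unconditional converse: $k$ commodities can simulate about $k/g$ levels of an arbitrary circuit while leaving a gap $g$ in the optimum (Theorem 2). The lower bounds then rest on the following assumption.

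**Hypothesis A.** *It is not true that every Boolean circuit of size $S$ has an equivalent circuit of depth $2^{O((\log\log S)^2)}$.*

For uniform deterministic algorithms it suffices to assume $\mathrm{EXP}\not\subseteq\mathrm{SPACE}(n^{O(\log n)})$ instead. By comparison, Paterson and Valiant [29] reduce size $S$ to depth $O(S/\log S)$, and Williams [32] simulates time $t$ in space $O(\sqrt{t\log t})$. Neither of our assumptions specifies an exponent. The exact exponents appear because any polynomial saving in depth can be applied repeatedly to its own output.

| Problem | Achievable (bounded data) | Excluded under Hypothesis A |
|---|---|---|
| restricted concurrent flow | $\alpha+\beta=1$ | $\alpha+\beta<1$ |
| ordinary concurrent flow | $\alpha+\beta=1$ | $3\alpha+4\beta<1$ |
| budget with commodity-dependent costs | not considered | $\alpha+\beta<1$ |
| ordinary, undirected lossy network | not considered | $3\alpha+4\beta<1$ |

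Table 1: Existence of $(\alpha,\beta)$-algorithms. The first three rows concern directed networks. The last row uses numbers with polynomially many bits.

Under Hypothesis A, both ends of the first row are of interest. For every fixed $\delta>0$, a constant ratio cannot be reached in depth $\tilde O(k^{1-\delta})$. In poly-logarithmic depth, the ratio $k$ obtained from $k$ independent maximum flows cannot be improved to $k^{1-\delta}$.

The networks behind these results have quasi-polynomial size. In Section 3.6 we build networks of polynomial size from computations with little memory. Under a second hypothesis stated there, Table 1 survives additional factors subpolynomial in the input size. In that case the depth bound of [17] cannot be extended to directed networks.

The construction works as follows. Each unit of flow carries one value of a low-degree polynomial that encodes a level of the circuit. To advance, it names the restriction of that polynomial to a line. It must then cross one shared edge for every *other* restriction that fits the value it carries. A false restriction fits at most two units on the line, so truthful units hardly meet. The true restriction fits all of them, so units that lie are forced onto the same few edges.

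Several ingredients are borrowed. The polynomial identities come from interactive proofs [26, 31, 14]. Checking a line against one stored value is standard in streaming verification [6]. The closest precedents we know for encoding long computations in linear programs that tolerate error are refereed games [10] and no-signaling proofs [20]. The labels in Section 4 use the convexity idea of Behrend [4], as in the graphs of Hesse [18] and the labeling schemes of Chuzhoy and Khanna [8]. Iterating a speed-up for circuit evaluation is in the spirit of Lipton and Williams [24].

## 2 Notation

A network has $m\ge 2$ edges, and $N$ is the bit length of an instance. We write $\tilde O(f)$ for $O(f\log^{O(1)}N)$. Logarithms have base 2 unless indicated, and $\alpha,\beta\geq 0$ are constants.

A parallel algorithm is a family of Boolean circuits of fan-in two, one for each $N$ and $k$. Its work is the circuit size. It may use random bits and err with probability $1/3$. It is *uniform* if the circuits can be generated in logarithmic space. This includes polynomial-work PRAM algorithms, up to poly-logarithmic factors in depth. An algorithm has *ratio* $R$ if its output lies in $[\lambda^*/R,\lambda^*]$. The size of a circuit counts its inputs.

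## 3 Maximum concurrent flow: the restricted case

Let $\mathcal P_i$ be the set of $s_i$–$t_i$ paths within $E_i$. The problem is

$$\max\lambda\quad\text{s.t.}\quad \sum_i\sum_{P\in\mathcal P_i:\,e\in P}f_i(P)\le u(e)\ \ \forall e,\qquad \sum_{P\in\mathcal P_i}f_i(P)\ge\lambda d(i)\ \ \forall i,\qquad f\ge0 .$$

Write $\mathcal D=\sum_i d(i)$. A *multicut* is a set of edges meeting every path of every $\mathcal P_i$. A multicut of capacity $C$ bounds the total flow by $C$, so $\lambda^*\le C/\mathcal D$.

### 3.1 Serving the commodities in turn

We begin with the upper bound, which is the method of [12] run on several groups of commodities at once. It uses the following known fact. With polynomially bounded nonnegative integer capacities and costs, a minimum cost flow of prescribed value can be found, if one exists, by a randomized algorithm of polynomial work and poly-logarithmic depth. This follows from the standard reduction to minimum weight perfect matching and [22, 28].

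**Theorem 1** *For polynomially bounded integer capacities and demands, and every integer $1\le g\le k$, the restricted problem has a randomized algorithm with ratio $14g$, polynomial work and depth $\tilde O(k/g)$.*

**Proof:** Split the commodities into $g$ groups of at most $\lceil k/g\rceil$. Let $\lambda_c$ be the optimum for group $c$ alone. Then $\min_c\lambda_c/g\le\lambda^*\le\min_c\lambda_c$. It suffices to estimate all $\lambda_c$ in parallel within a factor 14.

Consider a group of $k'$ commodities. Its optimum is zero or lies in a polynomial range, so we try $O(\log N)$ powers of two $\eta$ in parallel. For each, scale the data so that the capacities and the numbers $\eta d(i)$ are integers. Set $l(e)=1/u(e)$ and write $D(l)=\sum_eu(e)l(e)$.

Run $R=\lceil\log m\rceil$ phases. In a phase, take each commodity $i$ in turn. Compute a minimum cost flow $f\le u$ of value $\eta d(i)$ in $E_i$, for the polynomially bounded costs $\lceil l(e)/\phi\rceil$, where $\phi=D(l)/(k'\sum_eu(e))$. Then multiply each $l(e)$ by $1+f(e)/(4u(e))$. The guess *succeeds* if all these flows exist and their sum is at most $7Ru$. Success implies $\lambda_c\ge\eta/7$.

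Suppose $\eta\le\lambda_c$, and let the flows $f_i^*$ route the amounts $\eta d(i)$ simultaneously. The flow computed for commodity $i$ satisfies $l\cdot f\le l\cdot f_i^*+D(l)/k'$, and it raises $D$ by $l\cdot f/4$. Lengths never decrease. If a phase takes $l$ to $l'$, we therefore have

$$D(l')-D(l)\le\tfrac14\Big(l'\cdot\sum_if_i^*+D(l')\Big)\le\tfrac12D(l').$$

Thus $D\le m2^R\le4^R$ at the end. Since $1+y/4\ge(5/4)^y$ on $[0,1]$, the total flow on $e$ is at most $u(e)R\log_{5/4}4<7Ru(e)$. So the guess succeeds.

We return one seventh of the largest successful guess, or zero if there is none. Each guess involves $k'R$ consecutive flow computations, whose errors can be made negligible by parallel repetition. □

### 3.2 From circuits to polynomials

Let $\mathbb F$ be a field with $q$ elements, where $q$ is a power of 3. A *product circuit* of width $S$ and depth $T$ has levels $0,\dots,T$, each with at most $S$ cells holding elements of $\mathbb F$. The cells of level 0 are affine functions of the input bits $x$. Every later cell is a product of two affine functions of the preceding level. One cell of level $T$ is the output, and its value must be 0 or 1 for every Boolean input.

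A Boolean circuit of size $S$ and depth at most $T$ gives a product circuit of width $O(S)$ and depth $O(T)$. Rewrite it with NOR gates $(1-y)(1-y')$. Let every level hold all inputs and gates, with the gates initially zero, and update all gates simultaneously.

For a product circuit we use the parameters

$$M=\lceil\log(2S+1)\rceil,\qquad K=2M(T+1),\qquad b=\lceil3\log q\rceil,\qquad g=\frac{q}{4Kb}. \tag{1}$$

We always assume $g\ge1$. For $\rho\in\mathbb F^{2M}$, let $\rho^{j,c}$ denote $\rho$ with coordinate $j$ replaced by $c$.

**Lemma 1** *There are coordinates $j_1,\dots,j_K$ and maps $\Phi_1,\dots,\Phi_K$, depending only on the circuit, with the following property. For every input $x$ there are polynomials $P_0,\dots,P_K$ in $2M$ variables, of degree at most 2 in each variable, such that*

$$P_t(\rho)=\Phi_t\big(\rho,\;P_{t-1}(\rho^{j_t,0}),\;P_{t-1}(\rho^{j_t,1})\big). \tag{2}$$

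*Each value $P_0(\rho)$ is an affine function of $x$, and $P_K$ is the constant polynomial equal to the output. The maps can be evaluated in space $(M\log q)^{O(1)}$.*

**Proof:** We first write the computation as a sequence of vectors $X_0,\dots,X_{T+1}$ indexed by $\{0,1\}^M$, where $X_\tau$ is the entrywise square of $A_\tau X_{\tau-1}$ for a fixed matrix $A_\tau$.

The invariant, for $\tau\le T$, is that the constant 1 and the cells of level $\tau$ are fixed linear functions of $X_\tau$. The vector $X_0$ simply lists them. For a cell $yy'$ of the next level, use two entries $(y+y')^2$ and $(y-y')^2$. Their difference is $4yy'$, and $4\ne0$ in $\mathbb F$. One more entry holds $1^2$, and unused entries are zero. Finally, let every row of $A_{T+1}$ be the linear function giving the output. Then all entries of $X_{T+1}$ equal the output.

The *extension* of a vector indexed by a Boolean cube is the unique multilinear polynomial taking those values on the cube. Split the variables into two blocks of size $M$, and let $P_0$ be the extension of $X_0$ in one block.

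Suppose the current polynomial $P$ is the extension of $X_{\tau-1}$ in block $U$, and call the other block $U'$. Let $\hat A$ be the extension of $A_\tau$, with row index in $U'$ and column index in $U$. Take one step for each $j\in U$. The first replaces $P$ by

$$\hat A(\rho^{j,0})P(\rho^{j,0})+\hat A(\rho^{j,1})P(\rho^{j,1}),$$

and each of the others replaces it by $P(\rho^{j,0})+P(\rho^{j,1})$. Individual degrees stay at most 2. The result is the extension of $A_\tau X_{\tau-1}$ in block $U'$.

Next take one step for each $j\in U'$. The first replaces $P$ by

$$(1-\rho_j)P(\rho^{j,0})^2+\rho_jP(\rho^{j,1})^2,$$

and each of the others replaces it by $(1-\rho_j)P(\rho^{j,0})+\rho_jP(\rho^{j,1})$. The first step squares the values on the cube and leaves individual degrees at most 2. The others preserve those values and raise no degree. Each step leaves degree at most 1 in its own variable. So we obtain the extension of $X_\tau$ in $U'$, and continue with the blocks exchanged.

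There are $K$ steps in all, and the extension of $X_{T+1}$ is constant. Evaluating $\hat A$ means summing $4^M$ explicit products, which fits the space bound. □

### 3.3 The track system

We next build a layered graph that is independent of $x$. Its vertices are *states* $(\rho,v,\pi)$, where $\rho\in\mathbb F^{2M}$, $v\in\mathbb F$, and $\pi$ is a bit string. A layer contains all states with one fixed length of $\pi$.

No edge changes $\rho$. The *color* of a state or edge is $\sum_j\rho_j\in\mathbb F$. Note that every axis-parallel line in $\mathbb F^{2M}$ contains exactly one point of each color.

Give each polynomial $z(Y)=z_0+z_1Y+z_2Y^2$ over $\mathbb F$ a distinct code $\langle z\rangle\in\{0,1\}^b$. The graph consists of $K$ consecutive *steps*. Step $t$ uses the coordinate $j=j_t$ and begins with $\pi$ empty. It has $b$ *rounds*, followed by an update.

* **Choice.** Round $r$ begins with the edges $(\rho,v,\pi)\to(\rho,v,\pi c)$ for $c\in\{0,1\}$. Now $|\pi|=r$.

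* **Tests.** The round continues with $q^2$ layers of edges, one for each $(z_1,z_2)\in\mathbb F^2$. In each, a state $(\rho,v,\pi)$ has a single edge, to its copy in the next layer. Let $z$ be the unique polynomial with these two coefficients and $z(\rho_j)=v$. Suppose that flipping the last bit of $\pi$ gives a prefix of $\langle z\rangle$. Then we put the edge in the *bundle* $(t,r,\ell,z)$, where $\ell$ is the line through $\rho$ parallel to axis $j$.

* **Update.** After round $b$, each state of the form $(\rho,v,\langle z\rangle)$ has an edge to $(\rho,\Phi_t(\rho,z(0),z(1)),\emptyset)$.

Every edge not yet assigned forms a bundle by itself. The number $L$ of layers of edges is at most $2Kbq^2$. Since $Kb\le q$, the graph has size $q^{O(M)}$.

**Claim 1** *Each bundle lies in one layer and contains at most one edge of each color.*

**Proof:** The data $t,r,z$ determine the layer. The line $\ell$ and the color determine $\rho$, and then $v=z(\rho_j)$. The string $\pi$ is the first $r$ bits of $\langle z\rangle$ with the last one flipped. □

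Now fix an input $x$. For a line $\ell$ parallel to axis $j_t$, let $z_{t,\ell}$ be the restriction of $P_{t-1}$ to $\ell$, as a polynomial in coordinate $j_t$. Call the bundles $(t,r,\ell,z_{t,\ell})$ *critical*. There are $Kb\,q^{2M-1}$ of them.

The *true path* of $\rho$ starts at $(\rho,P_0(\rho),\emptyset)$. In step $t$ it chooses the bits of $\langle z_{t,\ell}\rangle$, where $\ell$ is the line through $\rho$. By (2), it finishes that step at $(\rho,P_t(\rho),\emptyset)$.

**Lemma 2** *(a) Every bundle is used by at most two true paths. (b) A path from $(\rho,P_0(\rho),\emptyset)$ in the first layer to the last layer either is the true path of $\rho$ or uses a critical bundle.*

**Proof:** (a) A single edge belongs to one $\rho$, so consider a bundle $(t,r,\ell,z)$ used by the true path of $\rho\in\ell$. The codes of $z$ and $z_{t,\ell}$ differ in bit $r$, so these polynomials are distinct. On the other hand,

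$$z(\rho_{j_t})=v=P_{t-1}(\rho)=z_{t,\ell}(\rho_{j_t}).$$

Distinct polynomials of degree at most 2 agree at no more than two points.

(b) The graph branches only at choices. Suppose the path first leaves the true path in round $r$ of step $t$. Its value is still $v=z_{t,\ell}(\rho_{j_t})$. Its new string $\pi$ is a prefix of $\langle z_{t,\ell}\rangle$ with the last bit flipped. The path must cross all tests of this round. In the test indexed by the two nonconstant coefficients of $z_{t,\ell}$, its edge lies in the bundle $(t,r,\ell,z_{t,\ell})$. □

### 3.4 The network

For each bundle $J$ create an edge $J^-\to J^+$. Replace every edge $y\to y'$ of $J$ by the path $y\to J^-\to J^+\to y'$.

There is one commodity for each color $i$, with demand $q^{2M-1}$. For every $\rho$ of color $i$, join $s_i$ to the state $(\rho,P_0(\rho),\emptyset)$ of the first layer, and join the state $(\rho,1,\emptyset)$ of the last layer to $t_i$. Let $E_i$ consist of these edges and the replacement paths of color $i$. All capacities are 2. Thus $k=q$ and $\mathcal D=q^{2M}$.

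**Lemma 3** *If the output is 1, then $\lambda^*\ge1$. If it is 0, there is a multicut of capacity at most $\mathcal D/(2g)$.*

**Proof:** If the output is 1, every true path reaches its sink. Sending one unit along each meets the demands, and respects the capacities by Lemma 2(a).

Suppose the output is 0. By Claim 1, a path within $E_i$ can traverse $J^-\to J^+$ only by following the unique edge of color $i$ in $J$. Hence every path in $\mathcal P_i$ corresponds to a path of the track system. It ends with $v=1$, whereas true paths end with $v=0$. By Lemma 2(b), the edges $J^-\to J^+$ of the critical bundles form a multicut. Its capacity is $2Kb\,q^{2M-1}=\mathcal D/(2g)$. □

To obtain a prescribed gap, take the least power of 3 for which the value of $g$ in (1) reaches it. This proves the following unconditional statement.

**Theorem 2** *For every Boolean circuit of size $S\ge2$ and depth $T\ge1$, every input, and every $g\ge1$, there is a restricted instance with*

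$$k=O\big(gT\log S\cdot\log(2gT\log S)\big)$$

*commodities and $k^{O(\log S)}$ edges, such that $\lambda^*\ge1$ if the circuit accepts and $\lambda^*\le1/g$ otherwise. The network is acyclic, with equal capacities and equal demands. It can be constructed in space $\log^{O(1)}(gS)$, and only the edges leaving the sources depend on the input.*

### 3.5 The depth lower bound

We isolate the properties that will be used again later. Say that a flow problem *simulates circuits with exponents $(\mu,\nu)$*, where $1\le\mu\le\nu$, if every product circuit and input give an instance with the following properties, in the notation of (1).

1. The numbers $k=O(g^\mu(Kb)^\nu)$ and $N=q^{O(M)}$ do not depend on the input.
2. The optimum is at least 1 if the output is 1, and at most $1/g$ otherwise.
3. Each bit of the instance is a fixed function of at most one value $P_0(\rho)$. These functions can be computed from the circuit in space $(M\log q)^{O(1)}$.

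With vertex names of fixed length, Section 3.4 shows that the restricted problem has exponents $(1,1)$.

**Lemma 4** *Suppose a problem simulates circuits with exponents $(\mu,\nu)$ and has an $(\alpha,\beta)$-algorithm with $\mu\alpha+\nu\beta<1$. Then Hypothesis A is false. If the algorithm is uniform and deterministic, then $\mathrm{EXP}\subseteq\mathrm{SPACE}(n^{O(\log n)})$.*

**Proof:** Put $\xi=\nu\alpha/(1-\mu\alpha)$ and $\theta=\nu\beta/(1-\mu\alpha)<1$. Then

$$\alpha(\nu+\mu\xi)=\xi,\qquad\beta(\nu+\mu\xi)=\theta .$$

We first obtain a polynomial saving in depth.

**Claim 2** *There is a constant $c\geq 1$ such that every circuit of size at most $2^\sigma$ and depth at most $T$, where $\sigma\ge4$ and $1\le T\le2^\sigma$, has an equivalent circuit of size at most $2^{c\sigma\log(T\sigma)}$ and depth at most $T^\theta\sigma^c$.*

**Proof:** Let $q$ be the least power of 3 that is at least $T^{1+\xi}\sigma^A$, for a large constant $A$. Convert the circuit to a product circuit over $\mathbb F$. In the next two displays the hidden constants do not depend on $A$. We have

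$$M=O(\sigma),\qquad Kb\le T(A\sigma)^{O(1)},\qquad\log N\le(A\sigma)^{O(1)} .$$

Since $k=O(q^\mu(Kb)^{\nu-\mu})$, it follows that

$$g\ge T^\xi\sigma^A(A\sigma)^{-O(1)},\qquad k\le T^{\nu+\mu\xi}\sigma^{\mu A}(A\sigma)^{O(1)} .$$

The ratio of the algorithm is therefore at most $T^\xi\sigma^{\mu\alpha A}(A\sigma)^{O(1)}$. Because $\mu\alpha<1$ and $\sigma\ge4$, we can fix $A$ so that $g$ exceeds both this ratio and 1. The estimate then exceeds $1/g$ exactly when the circuit accepts.

The new circuit computes the instance, runs the algorithm, and makes this comparison. Each ternary coordinate of $P_0(\rho)$ is an affine function modulo 3 of the input bits. So property 3 lets us compute the instance in depth $O(\sigma+\log q)$. The algorithm has depth $T^\theta\sigma^{O(1)}$, and the total size is $q^{O(\sigma)}$.

If the algorithm is randomized, take the majority of $O(2^\sigma)$ independent runs. By a union bound, some fixed choice of the random bits works for every input [1]. This does not affect the stated bounds. □

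Start with a circuit of size $S\ge16$, and put $T_0=S$ and $\sigma_0=\log S$. Apply the claim repeatedly, with

$$T_{j+1}=T_j^\theta\sigma_j^c,\qquad\sigma_{j+1}=c\,\sigma_j\log(T_j\sigma_j).$$

Stop as soon as $T_j\le\sigma_j^{2c/(1-\theta)}$.

Before we stop, $T_{j+1}\le T_j^{(1+\theta)/2}$. Hence there are $O(\log\log S)$ applications. Before we stop we also have $\sigma_j\le T_j\le S$, so each application multiplies $\sigma_j$ by at most $2c\log S$. At the end both $\sigma_j$ and $T_j$ are $2^{O((\log\log S)^2)}$. This contradicts Hypothesis A.

In the uniform deterministic case, each transformation is computable in space $\sigma_j^{O(1)}$. Compose the transformations by recomputing bits of the intermediate circuits on demand, and evaluate the last circuit depth first. The total space is $2^{O((\log\log S)^2)}$. A language in EXP has circuits of size $S=2^{n^{O(1)}}$ that can be generated in polynomial space. For these the bound is $n^{O(\log n)}$. □

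Together with Theorem 1, this settles the exponents.

**Theorem 3** *Assume Hypothesis A. The restricted problem with polynomially bounded integer data has an $(\alpha,\beta)$-algorithm if and only if $\alpha+\beta\ge1$. For uniform deterministic algorithms, the "only if" part already follows from $\mathrm{EXP}\not\subseteq\mathrm{SPACE}(n^{O(\log n)})$.*

Since Lemma 3 produces a multicut, the lower bound applies equally to maximizing the total flow of all commodities.

### 3.6 Networks of polynomial size

In the instances just used, $k$ may be as small as $N^{o(1)}$. Theorem 3 therefore says nothing about algorithms that lose subpolynomial factors. To handle these we keep $M$ constant.

A *register program* is a fixed sequence of NOR instructions on one-bit registers, which initially hold the input. Take a program with $T$ instructions and $a\log T$ registers, for a large constant $a$. Running it gives a circuit of size and depth $O(T)$. Tabulating it gives logarithmic depth, at a size of about $T^a$. The next hypothesis says only that polynomial savings in depth are not available when this exponent is cut to $O(\log a)$.

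**Hypothesis B.** *There are no constants $\theta<1$ and $c$ with the following property: for every $a\ge2$ and all sufficiently large $T$, every program with $T$ instructions and at most $a\log T$ registers has an equivalent circuit of depth $T^\theta$ and size $T^{c\log a}$.*

This assumption is less classical than Hypothesis A. Its failure would give a general way to speed up iterated hash functions, whose sequential nature is commonly assumed in cryptography (see [5]).

**Lemma 5** *Assume Hypothesis B, and let a problem simulate circuits with exponents $(\mu,\nu)$. If $\mu\alpha+\nu\beta<1$, it has no polynomial-work algorithm with ratio $k^\alpha N^{o(1)}$ and depth $k^\beta N^{o(1)}$.*

**Proof:** Suppose there is one. Choose $\xi$ slightly above $\nu\alpha/(1-\mu\alpha)$, and then $\theta$, so that

$$\alpha(\nu+\mu\xi)<\xi,\qquad\beta(\nu+\mu\xi)<\theta<1 .$$

Fix $a$, and let $q=3^\kappa$ be the least power of 3 that is at least $T^{1+\xi}$.

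Store the registers as coordinates of $O(a)$ field elements, in a basis of $\mathbb F$ over $\mathbb F_3$. Every coordinate of an element $y$ has the form

$$\mathrm{Tr}(wy)=\sum_{j<\kappa}(wy)^{3^j}$$

for a fixed $w\in\mathbb F$. A product circuit can thus read a register with $O(\kappa)$ levels and $O(1)$ extra cells. It writes a register by adding the difference between the new and old bits, times a basis element.

We get a product circuit of width $O(a)$ and depth $O(T\log q)$. For fixed $a$ and growing $T$,

$$g\ge T^{\xi-o(1)},\qquad k\le T^{\nu+\mu\xi+o(1)},\qquad N\le T^{O(\log a)} .$$

The ratio of the algorithm is eventually below $g$. Computing the instance, running the algorithm and comparing, as in Claim 2, gives an equivalent circuit of depth at most $T^\theta$ and size $T^{O(\log a)}$. Neither $\theta$ nor the constant in the exponent depends on $a$. This contradicts Hypothesis B. □

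**Theorem 4** *Assume Hypothesis B and $\alpha+\beta<1$. Then the restricted problem has no polynomial-work algorithm with ratio $k^\alpha N^{o(1)}$ and depth $k^\beta N^{o(1)}$.*

## 4 Maximum concurrent flow: the ordinary case

The sets $E_i$ served one purpose: a path had to leave a shared edge in the color in which it arrived. We now enforce this through the placement of the sinks, at the price of more commodities. We make labeled copies of the track system, arranged so that any change of color is visible in the final label. To keep $k$ small, one commodity handles a whole hyperplane of labels.

Fix a positive integer $p$. Give the colors distinct vectors $w_i\in\{0,\dots,\lceil q^{1/p}\rceil-1\}^p$, and put

$$Q=Lp\lceil q^{1/p}\rceil^2+1 .$$

A *label* is a vector $\omega\in\mathbb Z_Q^{p+1}$. Define

$$\Delta_i=(w_i,\|w_i\|^2),\qquad h_i(\omega)=\omega_{p+1}-2\langle w_i,(\omega_1,\dots,\omega_p)\rangle\bmod Q .$$

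The map $h_i$ is linear, takes each value exactly $Q^p$ times, and satisfies

$$h_i(\Delta_{i'})\equiv\|w_{i'}-w_i\|^2-\|w_i\|^2\pmod Q. \tag{3}$$

For each bundle $J$ and label $\omega$, create an edge $J_\omega^-\to J_\omega^+$. An edge $y\to y'$ of color $i$ in $J$ gives the paths

$$(y,\omega)\to J_\omega^-\to J_\omega^+\to(y',\omega+\Delta_i)\qquad\text{for all }\omega .$$

The commodities are the pairs $(i,h)\in\mathbb F\times\mathbb Z_Q$, each with demand $q^{2M-1}Q^p$. For every $\rho$ of color $i$:

* the source of $(i,h)$ is joined to the first-layer states $(\rho,P_0(\rho),\emptyset)$ whose labels satisfy $h_i(\omega)=h$;
* the last-layer states $(\rho,1,\emptyset)$ whose labels satisfy $h_i(\omega)=h-L\|w_i\|^2$ are joined to its sink.

All capacities are 2, and every commodity may use every edge. The total demand is $\mathcal D=q^{2M}Q^{p+1}$.

### 4.1 Correctness

**Lemma 6** *If the output is 1, then $\lambda^*\ge1$. If it is 0, there is a multicut of capacity at most $\mathcal D/(2g)$.*

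**Proof:** Suppose the output is 1. Send one unit along the true path of each $\rho$, from each initial label. By (3) these units reach the right sinks, and they meet the demands. If the true path of $\rho$ uses a bundle, its translates use each copy of that bundle exactly once. So Lemma 2(a) gives feasibility.

Now consider any path from the source of $(i,h)$ to its sink. Let $i_1,\dots,i_L$ be the colors in which it leaves its successive bundles. By (3) and the definition of the sink,

$$\sum_{j=1}^L\|w_{i_j}-w_i\|^2\equiv0\pmod Q .$$

The left side is an integer in $[0,Q)$, so every term vanishes. The path starts in color $i$ and therefore keeps that color throughout. By Claim 1, deleting its labels gives a path of the track system.

If the output is 0, this is not a true path, so it uses a critical bundle by Lemma 2(b). The copies of the critical bundles thus form a multicut. Its capacity is $2Kb\,q^{2M-1}Q^{p+1}=\mathcal D/(2g)$. □

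### 4.2 The number of commodities

For fixed $p$ the network has size $q^{O(M)}$, and only its source edges depend on the input. Since $L\le2Kbq^2$,

$$k=qQ=O(q^{3+2/p}Kb)=O\big(g^{3+2/p}(Kb)^{4+2/p}\big).$$

So the ordinary problem simulates circuits with exponents $(3+2/p,\,4+2/p)$ for every $p$. Lemmas 4 and 5, with $p$ large enough, give the following.

**Theorem 5** *Let $3\alpha+4\beta<1$, and consider ordinary maximum concurrent flow in acyclic networks with equal capacities and equal demands.*

1. *Under Hypothesis A there is no $(\alpha,\beta)$-algorithm.*
2. *If $\mathrm{EXP}\not\subseteq\mathrm{SPACE}(n^{O(\log n)})$, there is no uniform deterministic one.*
3. *Under Hypothesis B there is no polynomial-work algorithm with ratio $k^\alpha N^{o(1)}$ and depth $k^\beta N^{o(1)}$.*

## 5 Minimum cost concurrent flow

In the budget formulation of [21, Section 5], all edges are usable, a unit of commodity $i$ pays $c_i(e)>0$ on edge $e$, and we maximize $\lambda$ subject to a total cost of at most $B$.

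Take the network of Section 3.4. All its source-to-sink paths have $\Lambda=3L+2$ edges. Set $B=\Lambda\mathcal D$, and let $c_i(e)=1$ for $e\in E_i$ and $c_i(e)=B$ otherwise.

If the output is 1, the flow of Lemma 3 costs exactly $B$. If it is 0, paths that stay within their sets $E_i$ carry at most $\mathcal D/(2g)$ in total. The budget allows at most one more unit on all other paths together. Since $\mathcal D\ge q\ge2g$, we get $\lambda^*\le1/g$. The exponents are again $(1,1)$.

**Theorem 6** *For concurrent flow with a budget and commodity-dependent costs, the three conclusions of Theorem 5 hold whenever $\alpha+\beta<1$, even with polynomially bounded positive integer data.*

## 6 Concurrent flow for lossy networks

In a lossy network, flow crossing $e$ is multiplied by a gain $\gamma(e)\le1$. Capacities bound the flow entering an edge, and demands refer to the flow arriving at the sinks. Directed lossy networks include ordinary ones, so Theorem 5 covers them. Losses also make *undirected* networks hard. Here an edge has the same gain in both directions, and its capacity bounds the total flow entering from both ends.

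The network of Section 4 has levels $0,\dots,\Lambda$, where $\Lambda=3L+2$. Sources lie on level 0, sinks lie on level $\Lambda$, and edges join consecutive levels. Forget the directions and give every edge the gain $\gamma=2^{-\lceil\log(2m)\rceil}$. Give the edges between levels $j$ and $j+1$ capacity $2\gamma^j$, and multiply all demands by $\gamma^\Lambda$. The numbers have $O(\Lambda\log m)$ bits, so $N$ remains $q^{O(M)}$.

On paths that always move forward, the constraints on the injected amounts are exactly those of the directed network. Hence $\lambda^*\ge1$ if the output is 1. If the output is 0, forward paths deliver at most $\gamma^\Lambda\mathcal D/(2g)$.

Any other source-to-sink path has at least $\Lambda+2$ edges. The edges at the sources admit at most $2m$ units in total, so these paths deliver at most $2m\gamma^{\Lambda+2}\le\gamma^\Lambda$. As in Section 5, an output of 0 gives $\lambda^*\le1/g$.

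**Theorem 7** *For $3\alpha+4\beta<1$, the three conclusions of Theorem 5 hold for undirected lossy networks with data encoded in binary, even if all edges have the same gain.*

## 7 Open problems

The main question left open is the exact trade-off for the ordinary problem, where the region between $3\alpha+4\beta=1$ and $\alpha+\beta=1$ is undecided. Theorem 3 shows that, under Hypothesis A, an algorithm with $\alpha+\beta<1$ would have to exploit the fact that all commodities see the same edges.

Our simulation of general circuits has quasi-polynomial size, so it does not prove P-completeness. We do not know whether a constant-factor approximation in NC would imply $\mathrm P=\mathrm{NC}$.

## References

[1] L. Adleman. Two theorems on random polynomial time. In *FOCS*, 1978.

[2] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall, 1993.

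[3] B. Awerbuch, R. Khandekar, and S. Rao. Distributed algorithms for multicommodity flow problems via approximate steepest descent framework. In *SODA*, 2007.

[4] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32, 1946.

[5] D. Boneh, J. Bonneau, B. Bünz, and B. Fisch. Verifiable delay functions. In *CRYPTO*, 2018.

[6] A. Chakrabarti, G. Cormode, A. McGregor, J. Thaler, and S. Venkatasubramanian. Verifiable stream computation and Arthur–Merlin communication. In *CCC*, 2015.

[7] L. Chen, A. Graur, and A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373, 2025.

[8] J. Chuzhoy and S. Khanna. Polynomial flow-cut gaps and hardness of directed cut problems. *JACM*, 56, 2009.

[9] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587, 2022.

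[10] U. Feige and J. Kilian. Making games short. In *STOC*, 1997.

[11] L. Fleischer. Approximating fractional multicommodity flow independent of the number of commodities. *SIAM J. Discrete Math.*, 13, 2000.

[12] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*, 37, 2007.

[13] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.*, 21, 1982.

[14] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: interactive proofs for muggles. *JACM*, 62, 2015.

[15] M. D. Grigoriadis and L. G. Khachiyan. Coordination complexity of parallel price-directive decomposition. *Math. Oper. Res.*, 21, 1996.

[16] B. Haeupler, D. E. Hershkowitz, and T. Saranurak. Maximum length-constrained flows and disjoint paths: distributed, deterministic and fast. In *STOC*, 2023. arXiv:2111.01422.

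[17] B. Haeupler, Y. Jiang, Y. Long, T. Saranurak, and S. Wang. Parallel $(1+\epsilon)$-approximate multi-commodity mincost flow in almost optimal depth and work. arXiv:2510.20456, 2025.

[18] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *SODA*, 2003.

[19] A. Itai. Two-commodity flow. *JACM*, 25, 1978.

[20] Y. T. Kalai, R. Raz, and R. D. Rothblum. How to delegate computations: the power of no-signaling proofs. In *STOC*, 2014.

[21] G. Karakostas. Faster approximation schemes for fractional multicommodity flow problems. *ACM Trans. Algorithms*, 4, 2008.

[22] R. M. Karp, E. Upfal, and A. Wigderson. Constructing a perfect matching is in Random NC. *Combinatorica*, 6, 1986.

[23] P. Klein and N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. In *IPCO*, 1999.

[24] R. J. Lipton and R. Williams. Amplifying circuit lower bounds against polynomial time, with applications. *Comput. Complexity*, 22, 2013.

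[25] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In *STOC*, 1993.

[26] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 39, 1992.

[27] A. Mądry. Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms. In *STOC*, 2010.

[28] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[29] M. S. Paterson and L. G. Valiant. Circuit size is nonlinear in depth. *Theoret. Comput. Sci.*, 2, 1976.

[30] T. Radzik. Fast deterministic approximation for the multicommodity flow problem. In *SODA*, 1995.

[31] A. Shen. IP = PSPACE: simplified proof. *JACM*, 39, 1992.

[32] R. Williams. Simulating time with square-root space. In *STOC*, 2025.

[33] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In *FOCS*, 2001.
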